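# Training Error Is Not Enough: The Exact Limits of Penalized Pruning

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how accurate a classifier can be when it is chosen by minimizing training error plus a penalty. The setting is any nested sequence of VC classes, such as the prunings of a tree, with polynomial approximation of the Bayes classifier and Tsybakov's noise condition. Our main result is that no data-independent penalty attains the minimax rate, except in the boundary case of bounded noise. The loss is a power of the sample size, and we determine the power exactly. The bound holds for every method that sees the sample only through the training errors of classifiers, even if an oracle does the tuning. Within this class of methods the additive penalty of CART is optimal, whereas the square root penalty can be polynomially worse. We also show that size-based penalties suffer the same loss, at all sizes short of interpolation, on a single distribution with uniform inputs and a smooth decision boundary.**

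***Index Terms*—Classification trees, complexity regularization, minimax rates, structural risk minimization, subadditive penalties.**

## I. Introduction

A standard way to design a classifier is to minimize the sum of its training error and a penalty. Cost-complexity pruning in CART [1] and structural risk minimization [2] are the best known examples, and much work has gone into the choice of penalty. In this paper we determine what the best possible choice can achieve.

The problem is as follows. We observe $n$ independent copies of $(X,Y)\sim P$, where $Y\in\{0,1\}$. A classifier $f$ has probability of error $R(f)$ and training error $\rho(f)$. Let $\eta(x)=P(Y=1\mid X=x)$, let $f^*$ be a Bayes classifier, and put

$$\mathcal E(f)=R(f)-R(f^*)=\mathbb E\big[|2\eta(X)-1|\,\mathbb I_{\{f(X)\ne f^*(X)\}}\big].$$

Write $\Delta(f,g)=P(f(X)\neq g(X))$, and let $\Delta_n$ be its empirical version.

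A *hierarchy* is a sequence of classes $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$, chosen before the sample is seen. The *size* $|f|$ is the least $k$ with $f\in\mathcal F_k$. We make two assumptions.

- (H1) $\mathcal F_k$ shatters some set of $k$ points, for each $k\le n$.
- (H2) The VC dimension of $\mathcal F_k$ is at most $Vk$.

Our leading example is the *tree case*. Here $T$ is any binary partition tree with nonempty cells and at least $n$ leaves, and $\mathcal F_k$ consists of its labeled pruned subtrees with at most $k$ leaves. By the Catalan bound, $\mathcal F_k$ then has at most $8^k$ members.

Fix $B\ge3$. For $r>0$ and $0\le\theta\le1$, let $\mathcal P(r,\theta)$ be the set of distributions with the following properties.

- (A) For every $k$, some $g\in\mathcal F_k$ has $\Delta(g,f^*)\le Bk^{-1/r}$.
- (N) Every classifier $f$ has $\Delta(f,f^*)\le B\,\mathcal E(f)^\theta$.

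Condition (A) measures the regularity of the decision boundary. For a Lipschitz boundary in $[0,1]^d$, uniform inputs and the dyadic tree, $r=d-1$. Condition (N) is the noise condition of Mammen and Tsybakov [3], [4]. It is vacuous for $\theta=0$, and $\theta=1$ is the case of bounded noise.

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line. We assume the usual measurability conditions.

### A. Motivation

Risk bounds for classification trees suggest the penalty $\alpha\sqrt{|f|}$ [5], [6], whereas CART uses $\alpha|f|$. Scott [7] compared the *families* of prunings obtained as $\alpha$ varies. He proved that the family of any subadditive penalty is contained in the additive family, and noted that the additional trees might be poor ones. This leaves two questions: whether those trees are ever needed, and whether some other penalty yields a better family than both.

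The available evidence consists of upper bounds. For Lipschitz-type boundaries, Scott and Nowak obtained the rate $n^{-1/(d+1)}$ with a square root penalty [8], and $n^{-1/d}$ with a penalty that uses the sample count of each leaf [9], both up to logarithms. The same kind of gap appears for neural networks. Kim, Ohn and Kim [10] proved a rate slower than the minimax rate and asked whether their use of the hinge loss was responsible. Hu *et al.* [11] traced the weakness of that bound to uneven noise levels, which is also the mechanism behind our examples. Under other assumptions, fixed penalties are nearly optimal. Tsybakov and van de Geer [12] give one for smooth boundaries when the law of $X$ is comparable to Lebesgue measure, and Xu, Ghosh and Tan [13] treat size-based penalties when $\eta$ is smooth.

The negative results of which we are aware are of a different kind. Those of Kearns *et al.* [14] and Lecué [15] concern a bad selection among given candidates, and disappear if an oracle selects. Hanneke, Larsen and Zhivotovskiy [16] show that proper learners lose a root-logarithmic factor on a single VC class. Asilis *et al.* [17] are led to regularizers that depend on the test point and on unlabeled data, because of obstructions specific to multiclass problems. We give a polynomial lower bound for binary classification that covers all data-independent penalties at once.

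### B. Overview

Define

$$\gamma_*=\max\{1+r,\ 2-\theta+\theta r\},\qquad \gamma=r+2-\theta,\qquad \gamma_\tau=r+\max\{2-\theta,\ 1/\tau\}.$$

In the tree case we obtain the following worst-case rates over $\mathcal P(r,\theta)$. In the first three rows, a penalty is credited with the best member of its family.

| Method | Expected excess risk |
|---|---|
| Penalty $\alpha\lvert f\rvert^\tau$, $0<\tau<1$ | $n^{-1/\gamma_\tau}$ |
| Additive penalty | $n^{-1/\gamma}$ |
| Best data-independent penalty, or best rule based on training errors | $n^{-1/\gamma}$ |
| Best unrestricted rule | $n^{-1/\gamma_*}$ |

All entries are exact up to constants, except for a factor $\log n$ in the last row when $r=1$. The last three rows hold for every hierarchy up to logarithms. Since

$$\gamma-\gamma_*=(1-\theta)\min\{1,r\},$$

no data-independent penalty is minimax when $\theta<1$. For example, when $r=1$ and $\theta=0$, every such penalty needs order $\varepsilon^{-3}$ examples to reach excess risk $\varepsilon$, although about $\varepsilon^{-2}$ suffice.

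Section II treats power penalties, and Section III establishes the minimax benchmark. Section IV contains the main result, which is the lower bound in the third row. Section V treats smooth boundaries under the uniform distribution, and Section VI concludes.

## II. Additive and Subadditive Penalties

Let $\nu=R-\rho$. Put $\delta=C_1/n$ in the tree case and $\delta=C_1V(\log n)/n$ in general, where $C_1$ is a large absolute constant. We assume $\delta\le1$.

*Lemma 1:* There is a random variable $Z\ge0$ with $\Pr(Z>z)\le e^{-z}$ such that the following holds. For all $f,g$ in the hierarchy and all $\mu\in(0,1]$, with $x=\delta(|f|+|g|+Z)$,

$$|\nu(f)-\nu(g)|\le\mu\min\{\Delta(f,g),\Delta_n(f,g)\}+x/\mu,\tag{1}$$

$$\Delta_n(f,g)\le2\Delta(f,g)+x.\tag{2}$$

One may also take $g=f^*$, with $1$ in place of $|g|$.

*Proof:* We use the relative deviation inequality [18, Th. 5.1]. For a class of sets with growth function $S$, with probability at least $1-e^{-t}$, every set $A$ in the class satisfies

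$$|P_n(A)-P(A)|\le C\big(\sqrt{P(A)y}+y\big),\qquad y=\frac{1+t+\log S(2n)}{n}.$$

Adjoin $f^*$ to each $\mathcal F_k$. Apply the inequality to the events $\{f(X)\ne Y=g(X)\}$, for $f\in\mathcal F_k$ and $g\in\mathcal F_l$, with $t=k+l+z$. Here $\log S(2n)\le C(k+l)$ in the tree case, and $\log S(2n)\le CV(k+l)\log n$ in general by Sauer's lemma. A union bound over $k,l$ gives a variable $Z$ with the stated tail such that

$$|\nu(f)-\nu(g)|+|\Delta_n(f,g)-\Delta(f,g)|\le\mu\Delta(f,g)+\frac{x}{4\mu}$$

for all $f,g,\mu$. Taking $\mu=1/2$ gives (2) and $\Delta\le2\Delta_n+x$. Replacing $\mu$ by $\mu/2$ then gives (1). ∎

We will use (N) in the form

$$\Delta(f,f^*)\le B\varepsilon^{\theta-1}(\mathcal E(f)+\varepsilon),\qquad 0<\varepsilon\le1.\tag{3}$$

The next bound is of a familiar type; compare [13], [18].

*Proposition 1:* Let $0<\tau\le1$. There is an $\alpha$ such that any minimizer $\hat f$ of $\rho(f)+\alpha|f|^\tau$ satisfies $\mathbb E\,\mathcal E(\hat f)\le C\delta^{1/\gamma_\tau}$ for all $P\in\mathcal P(r,\theta)$.

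*Proof:* Put $\omega=1/(2-\theta)$ and $x=\delta(|f|+1+Z)$. If $x\le1$, combine (1) for $\mu=x^{\omega(1-\theta)}/(2B)$ with (3) for $\varepsilon=x^\omega$. This gives

$$|\nu(f)-\nu(f^*)|\le\tfrac12\mathcal E(f)+C\min\{1,\delta|f|\}^\omega+C(\delta Z)^\omega.\tag{4}$$

If $x>1$, then (4) is trivial.

Now let $\varepsilon=\delta^{1/\gamma_\tau}$, $K=\lceil\varepsilon^{-r}\rceil$ and $\zeta=\min\{\omega,\tau\}$. Since $\delta K\le2\varepsilon^{1/\zeta}$,

$$\min\{1,\delta k\}^\omega\le(\delta k)^\zeta\le2\varepsilon\big(1+(k/K)^\tau\big).$$

By (A), some $g\in\mathcal F_K$ has $\mathcal E(g)\le B\varepsilon$. Compare $\hat f$ with $g$ and apply (4) to both:

$$\tfrac12\mathcal E(\hat f)\le C\varepsilon+C\varepsilon(|\hat f|/K)^\tau+C(\delta Z)^\omega+\alpha K^\tau-\alpha|\hat f|^\tau.$$

Choose $\alpha=C\varepsilon K^{-\tau}$, take expectations, and use $\delta^\omega\le\varepsilon$. ∎

The dependence on $\tau$ cannot be removed. If the penalty grows too slowly, any weight large enough to reject the overgrown tree also rejects the good tree.

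*Proposition 2:* In the tree case, let $0<\tau<1$ and $\varepsilon=n^{-1/(r+1/\tau)}$. There is a $P\in\mathcal P(r,1)\subseteq\mathcal P(r,\theta)$ such that, with probability tending to one, every minimizer of $\rho(f)+\alpha|f|^\tau$, for every $\alpha\ge0$, has excess risk at least $c\varepsilon$.

*Proof:* Let $K=\lceil\varepsilon^{-r}\rceil$, so that $(K/n)^\tau\ge\varepsilon$. Take a pruning $S$ of $T$ with $n$ leaves, and a pruning $S'$ of $S$ with $2K$ leaves. Choose one *clean* point in each of the $K$ leaves of $S'$ that contain the fewest leaves of $S$. The other leaves of $S'$ contain at least $\lceil n/2\rceil$ leaves of $S$. Choose one *noisy* point in each of $\lceil n/2\rceil$ of these.

The clean points share mass $a\varepsilon$ equally, where $a$ is a small constant. Their labels are deterministic, and are chosen so that every classifier of size at most $K/20$ errs on at least $K/4$ of them. Such labels exist by Hoeffding's inequality, because $8^{K/20}e^{-K/8}<1$. The noisy points share the remaining mass equally and have $\eta=1/4$.

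Then $\Delta(f,f^*)\le2\mathcal E(f)$, which gives (N). For small $a$, condition (A) holds with $g=0$ when $k<2K$, and with a labeling of $S'$ when $k\geq 2K$.

Chernoff's bound and the bounded differences inequality show that, with probability tending to one:

1. at most $2a\varepsilon n$ examples fall on clean points;
2. no noisy point receives more than $\log n$ examples;
3. at least $c_1n$ noisy points receive exactly one example, with label 1, where $c_1$ is an absolute constant.

We may also assume $Z\le K$. Write $G(f)=\rho(0)-\rho(f)$. Suppose that a minimizer $\hat f$, of size $k$, has $\mathcal E(\hat f)<a\varepsilon/4$. Then $k>K/20$. Moreover $\hat f$ labels at most $a\varepsilon n$ noisy points with 1, so $G(\hat f)\le a\varepsilon(2+\log n)=o(1)$.

Some labeling of $S$ has $G\ge c_1$. Comparing $\hat f$ with it gives $\alpha n^\tau\ge c_1/2$. Comparing $\hat f$ with the constant $0$ then gives

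$$G(\hat f)\ge\alpha(k^\tau-1)\ge\tfrac{c_1}{4}(k/n)^\tau.$$

In particular $k/n=o(1)$. On the other hand, (1) with $\mu=1/2$ gives $\rho(f^*)-\rho(\hat f)\le Ck/n$, so $G(\hat f)\le2a\varepsilon+Ck/n$. Since $\tau<1$, we conclude that

$$2a\varepsilon\ge\tfrac{c_1}{8}(k/n)^\tau\ge c_1\varepsilon/160.$$

This is false for $a<c_1/320$. ∎

## III. A Data-Dependent Penalty

To measure what fixed penalties lose, we need the minimax rate. We obtain it by pruning at several resolutions at once. The construction borrows two ideas: chaining across levels of complexity, as in [19], and the cancellation of coarse levels by which the penalty of [12] adapts to the noise.

Let $J=\lceil\log_3n\rceil$ and $\mu_j=3^{j-J}$. Let $(h_0,\dots,h_J)$ minimize

$$\rho(f_J)+2\sum_{j=1}^J\mu_j\Delta_n(f_{j-1},f_j)+5\sum_{j=0}^J\frac{\delta|f_j|}{\mu_j}\tag{5}$$

over all sequences in the hierarchy, and output $h_J$. The rule does not use $r$, $\theta$ or $B$.

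### A. Computing the Minimizer

In the tree case the optimal trees are nested. Suppose instead that a node $t$ is a leaf of tree $j$ but is internal in trees $i,\dots,j-1$, with $i$ minimal. Prune those trees at $t$ and give them the label of tree $j$. Their sizes decrease. The middle term of (5) does not increase, by the triangle inequality and because the weights $\mu_j$ increase. This contradicts optimality.

Let $p_t$ be the fraction of the sample in $t$. Let $D_t(j,y)$ be the least remaining cost within $t$, given that trees $j,\dots,J$ contain $t$ and tree $j-1$ has the constant label $y$ there. Thus $D_t(J+1,y)$ is the training error incurred in $t$ by the label $y$. If $t$ has children $t',t''$, then

$$D_t(j,y)=\min\Big\{D_{t'}(j,y)+D_{t''}(j,y),\ \min_{y'}\Big[2\mu_jp_t\mathbb I_{\{j>0,\,y'\ne y\}}+\frac{5\delta}{\mu_j}+D_t(j+1,y')\Big]\Big\}.$$

At a leaf the first option is omitted. The minimum of (5) is $D_{\rm root}(0,0)$, and it is found from the node counts in $O(|T|\log n)$ operations.

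### B. The Minimax Rate

*Theorem 1:* For all $P\in\mathcal P(r,\theta)$ we have $\mathbb E\,\mathcal E(h_J)\le C\delta^{1/\gamma_*}$, with an additional factor $\log n$ if $r=1$. Conversely, every rule has expected excess risk at least $cn^{-1/\gamma_*}$ for some $P\in\mathcal P(r,\theta)$.

*Proof:* Fix a level $m$ and nonrandom classifiers $g_m,\dots,g_J$. For a sequence $f$ put

$$U(f)=\sum_{j>m}\mu_j\Delta_n(f_{j-1},f_j),\qquad W(f)=\sum_{j\ge m}\frac{\delta|f_j|}{\mu_j}.$$

Let $Q=\mu_m\Delta_n(h_m,g_m)$ and $z=\delta Z/\mu_m$. Comparing $h$ with the sequence $(h_0,\dots,h_{m-1},g_m,\dots,g_J)$ gives

$$\rho(h_J)+2U(h)+5W(h)\le\rho(g_J)+2U(g)+5W(g)+2Q.$$

Next apply (1) along the path $h_J,\dots,h_m,g_m,\dots,g_J$. Use $\mu_j$ between levels $j-1$ and $j$, and $\mu_m$ on the middle link. This gives

$$\nu(h_J)-\nu(g_J)\le U(h)+U(g)+2W(h)+2W(g)+Q+2z.$$

Since $3\mu_m\le\mu_j$ for $j>m$, the triangle inequality and (2) give

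$$3Q\le U(h)+U(g)+6\mu_m\Delta(h_J,g_J)+3W(h)+3W(g)+3z.$$

When we add the three inequalities, $U(h)$, $W(h)$ and $Q$ cancel:

$$\mathcal E(h_J)\le\mathcal E(g_J)+6\mu_m\Delta(h_J,g_J)+4U(g)+10W(g)+5z.\tag{6}$$

Let $\varepsilon=\delta^{1/\gamma_*}$ and choose $m$ with $\mu_m\le\varepsilon^{1-\theta}/(12B)<3\mu_m$. By (3), the second term on the right of (6) is at most $(\mathcal E(h_J)+\mathcal E(g_J))/2+\varepsilon$. Also $\delta/\mu_m\le C\varepsilon$.

Let $g_j$ be given by (A) at size $k_j=\lceil(\mu_j^2/\delta)^{r/(1+r)}\rceil$, and put

$$t_j=\delta^{1/(1+r)}\mu_j^{(r-1)/(r+1)}.$$

Then $\mu_jk_j^{-1/r}\le t_j$ and $\delta k_j/\mu_j\le t_j+\delta/\mu_j$. Taking expectations in (6) yields

$$\mathbb E\,\mathcal E(h_J)\le C\varepsilon+C\sum_{j\ge m}t_j.$$

The sum is at most $Ct_J=C\varepsilon$ if $r>1$, at most $Ct_m\le C\varepsilon$ if $r<1$, and at most $(J+1)\varepsilon$ if $r=1$.

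For the converse, put $\vartheta=\theta$ if $r<1$ and $\vartheta=1$ otherwise, so that $\gamma_*=2-\vartheta+\vartheta r$. Let

$$\varepsilon=n^{-1/\gamma_*},\qquad K=\lfloor\varepsilon^{-\vartheta r}\rfloor,\qquad p=\varepsilon^\vartheta/2,\qquad \xi=\varepsilon^{1-\vartheta}/2.$$

Take $K+1$ points shattered by $\mathcal F_{K+1}$. Give $K$ of them mass $p/K$ and $\eta=(1\pm\xi)/2$. Give the last one the remaining mass and a deterministic label that agrees with a fixed member of $\mathcal F_1$.

Condition (A) holds because $p\le K^{-1/r}$. Condition (N) holds because $\Delta\le\mathcal E+\min\{p,\mathcal E/\xi\}\le3\mathcal E^\vartheta$. Changing one sign changes the law of the sample by Kullback–Leibler divergence at most $Cnp\xi^2/K\le C$. Assouad's lemma [20, Th. 2.12] now gives the lower bound $cp\xi=c\varepsilon/4$. ∎

## IV. General Data-Independent Penalties

We now show that the dependence of the penalty in (5) on the data is unavoidable. The argument makes no reference to the form of a penalty, only to the information it uses.

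*Definition 1:* An *error-based list of length $M$* is a rule that returns a set $\mathcal L$ of at most $M$ classifiers and depends on the sample only through the function $f\mapsto\rho(f)$.

The rule may be randomized and may know $n$, $r$, $\theta$ and the hierarchy. It may consult the training errors of all classifiers, and its outputs need not belong to the hierarchy. In the following examples, ties are broken by size and then by a fixed order.

1. For an arbitrary fixed function $\Omega$, the minimizers of $\rho(f)+\alpha\Omega(f)$, $\alpha\ge0$, form a list of length $n+2$. Indeed, two members with positive weights and equal training errors have equal penalties, and so coincide. This covers penalties based on size, depth, shape, code length or a norm.
2. The minimizers of $\rho$ over $\mathcal F_1,\mathcal F_2,\dots$ form a list of length $n+1$. Every increasing size-based penalty selects from this list, even a random one such as a localized Rademacher penalty [21].
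3. A draw from a Gibbs posterior, or its majority vote, is a list of length one for any fixed prior and temperature. So is the classifier produced by a fixed penalty that varies with the test point.

Choosing a member of a list, by cross-validation or otherwise, cannot do better than $\min_{f\in\mathcal L}\mathcal E(f)$.

### A. Main Result

*Theorem 2:* Assume only (H1). There are $c>0$ and $n_0$, depending only on $r$ and $\theta$, with the following property. For every $n\ge n_0$ and every error-based list of length $M\le e^{cn}$, there is a $P\in\mathcal P(r,\theta)$ under which

$$\min_{f\in\mathcal L}\mathcal E(f)\ \ge\ c\,\big(n^{r/\gamma}+\log M\big)^{-1/r}\tag{7}$$

with probability at least $1-\exp(-n^{r/\gamma})$.

In the tree case, (7) is sharp up to a constant for every such $M$. The rate $n^{-1/\gamma}$ is attained by the additive penalty, by Proposition 1. The rate $(\log M)^{-1/r}$ is attained by ignoring the sample and listing all of $\mathcal F_k$, with $k=\lfloor\log_8M\rfloor$. One may think of $\log M$ as an amount of arbitrary advice about $P$. Advice does not improve the rate until there is enough of it to name a good classifier outright.

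*Corollary 1:* For every hierarchy and every data-independent penalty, the best member of the family has worst-case expected excess risk at least $cn^{-1/\gamma}$. In the tree case, for the penalty $|f|^\tau$ with $0<\tau\le1$, this risk has exact order $n^{-1/\gamma_\tau}$.

*Proof:* Apply Theorem 2 to the first example, and combine it with Propositions 1 and 2. ∎

This answers both questions of Section I-A. No fixed penalty improves on the worst-case rate of the CART family. When $\tau<1/(2-\theta)$, the trees that the subadditive penalty discards can include every tree that attains this rate. For the square root penalty, that is the case for all $\theta>0$.

### B. Proof of Theorem 2

Differences of training errors record by how much one label outnumbers the other at a point, but not how many examples fell there. We build two kinds of points that this difference cannot reliably separate. A *signal* is rare and noiseless. A *decoy* is common and noisy, and has the opposite Bayes label.

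*Lemma 2:* Let $m\ge1$ be an integer. Let $w_{\rm s}$ be Poisson with a mean drawn uniformly from $[m,3m]$. Let $w_{\rm d}=N^+-N^-$, where $N^+$ and $N^-$ are independent Poisson variables with means $m^2$ and $m^2+m$. There is an absolute constant $c_0\in(0,1/e)$ such that

$$\min\{\Pr(w_{\rm s}=j),\Pr(w_{\rm d}=j)\}\ge\frac{c_0}{m+1},\qquad j=m,\dots,2m.$$

*Proof:* For $i\ge1$, Stirling's bound and $\log x\le x-1$ give

$$e^{-\lambda}\frac{\lambda^i}{i!}\ge\frac{1}{e\sqrt i}\exp\Big(-\frac{(i-\lambda)^2}{\lambda}\Big).\tag{8}$$

The mean of $w_{\rm s}$ lies in $[j,j+\sqrt m]$ with probability $1/(2\sqrt m)$. For such a mean, (8) gives probability at least $e^{-2}/\sqrt{2m}$ to the value $j$.

For $w_{\rm d}$, consider the $m+1$ integers $i\in[m^2,m^2+m]$. For each of them, (8) gives

$$\Pr(N^-=i)\ge\frac{e^{-2}}{\sqrt2\,m},\qquad \Pr(N^+=i+j)\ge\frac{e^{-10}}{2m}.$$

Multiply and sum over $i$. ∎

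To prove the theorem, set

$$s=n^{r/\gamma}+\log M,\qquad K=\lceil48s/c_0\rceil,\qquad\varepsilon=K^{-1/r}/6,\qquad m=\lfloor n\varepsilon/K\rfloor.$$

For small $c$ and large $n$ we have $K+1\le n$. Since $n\le K^{\gamma/r}=K(6\varepsilon)^{\theta-2}$,

$$m\le\varepsilon^{\theta-1}/6.\tag{9}$$

Let $x_0,\dots,x_K$ be shattered by $\mathcal F_{K+1}$, and fix $f_0\in\mathcal F_1$. By exchanging the names of the two labels at individual points, we may assume that $f_0$ vanishes at all of them.

*Step 1: A random distribution.* Let $\sigma_1,\dots,\sigma_K$ be independent fair bits. The point $x_i$ is a signal if $\sigma_i=1$ and a decoy otherwise. If $m\ge1$, assign probabilities as follows, where the $\lambda_i$ are independent and uniform on $[m,3m]$.

| | $nP(X=x_i,Y=1)$ | $nP(X=x_i,Y=0)$ |
|---|---|---|
| Signal | $\lambda_i$ | $0$ |
| Decoy | $m^2$ | $m^2+m$ |

If $m=0$, give $x_i$ mass $\varepsilon/K$ and the deterministic label $\sigma_i$.

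The total mass assigned is at most $3Km^2/n\le3m\varepsilon\le1/2$ in the first case, by (9), and is $\varepsilon$ in the second. Place the remaining mass on $x_0$, with label 0. Then $f^*(x_i)=\sigma_i$, and each mistake at one of $x_1,\dots,x_K$ adds at least $\varepsilon/(2K)$ to the excess risk.

*Step 2: Every realization lies in $\mathcal P(r,\theta)$.* The signals have total mass at most $3\varepsilon\le K^{-1/r}$, so (A) holds with $g=f_0$ for $k\le K$. For $k>K$ it holds with zero error, by shattering.

Condition (N) is immediate if $m=0$. If $m\ge1$, the points $x_1,\dots,x_K$ have $|2\eta-1|\ge1/(3m)$ and total mass at most $3m\varepsilon$. Hence, by (9),

$$\Delta(f,f^*)\le\mathcal E(f)+3m\min\{\mathcal E(f),\varepsilon\}\le2\,\mathcal E(f)^\theta.$$

*Step 3: What the rule sees.* Fix the internal randomness of the rule. Let $w_i$ be the number of ones minus the number of zeros observed at $x_i$, and let $w=(w_1,\dots,w_K)$. For every classifier $f$,

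$$n\rho(f)=a_0+a_1f(x_0)-\sum_{i=1}^Kw_if(x_i),$$

where $a_0$ is the number of ones in the sample and $a_1$ is the number of examples at $x_0$. Let $\mathcal L'(w)$ be the union of the outputs of the rule over all feasible pairs $(a_0,a_1)\in\{0,\dots,n\}^2$. This set is determined by $w$, contains $\mathcal L$, and has at most $M(n+1)^2$ members.

Let $A$ be the event that some $f\in\mathcal L'(w)$ has $f(x_i)\ne\sigma_i$ for fewer than $c_0K/8$ indices $i\geq 1$. Outside $A$, every member of $\mathcal L$ has excess risk at least $c_0\varepsilon/16$, which gives (7). It remains to bound the probability of $A$.

*Step 4: Many bits remain hidden.* Suppose first that the sample size is Poisson with mean $n$, keeping the map $\mathcal L'$ as defined above. The pairs $(\sigma_i,w_i)$ are then independent. Given either value of $\sigma_i$, the law of $w_i$ is at least $c_0$ times the uniform law on $\{m,\dots,2m\}$. For $m\ge1$ this is Lemma 2. For $m=0$ it holds because $x_i$ is unobserved with probability at least $1/e$.

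We may therefore generate the pairs as follows. Put each index in a set $I$ with probability $c_0$, independently of the other indices and of $\sigma$. For $i\in I$, draw $w_i$ uniformly from $\{m,\dots,2m\}$. For $i\notin I$, draw it from the residual law corresponding to $\sigma_i$. Given $I$ and $w$, the bits $\sigma_i$ with $i\in I$ are still independent and fair, while $\mathcal L'(w)$ is fixed.

By Chernoff's bound, $|I|\ge c_0K/2$ except with probability $e^{-c_0K/8}$. By Hoeffding's inequality, a fixed classifier errs on fewer than $|I|/4$ of these bits with conditional probability at most $e^{-|I|/8}$. In the Poisson model, therefore,

$$\Pr(A)\le e^{-c_0K/8}+M(n+1)^2e^{-c_0K/16}\le2M(n+1)^2e^{-3s}.$$

The actual experiment is the Poisson experiment conditioned on the sample size being $n$. This event is independent of $P$ and has probability at least $1/(e\sqrt n)$. Since $M\le e^s$ and $s\ge n^{r/\gamma}$, the actual probability of $A$ is at most

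$$2e\sqrt n\,(n+1)^2e^{-2s}\le e^{-s}$$

for large $n$. This bound holds on average over $P$ and the randomness of the rule, so it holds for some realization of $P$. □

## V. Size-Based Penalties and Smooth Boundaries

Theorem 2 exploits the fact that the law of $X$ is unknown, and in view of [12] something of the kind is necessary. For size-based penalties, however, the same loss occurs in the classical model of [3].

Let $X=(X',X_d)$ be uniform on $[0,1]^d$, where $d\ge2$. Fix $\beta>0$ and put $r=(d-1)/\beta$. Let $\Sigma$ be the set of functions $b:[0,1]^{d-1}\to[1/8,3/8]$ whose Hölder norm of order $\beta$ is at most one. Write $f_b(x)=\mathbb I_{\{x_d\le b(x')\}}$ and $H=\{x_d>1/2\}$. In this section the hierarchy does not depend on $n$, and $a\lesssim a'$ means $a\le a'\log^Cn$.

*Definition 2:* A hierarchy is *flexible* if it has the following properties.

1. The VC dimension of $\mathcal F_k$ is at most $Ck\log^C(k+2)$.
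2. There are a map $u:H\to[0,1]$ that carries the uniform law to the uniform law and, for each $b\in\Sigma$ and $k$, a classifier $g_{b,k}$ with $\Delta(g_{b,k},f_b)\le Ck^{-1/r}$, such that the following holds. If $k\le n$ and $A$ is a union of at most $k$ dyadic intervals of length at least $1/n$, then some classifier of size $\lesssim k$ equals $g_{b,k}$ off $H$ and $\mathbb I_{\{u\in A\}}$ on $H$, almost everywhere.

Three standard hierarchies are flexible.

- *Prunings of the dyadic tree* that cycles through the coordinates starting with $x_d$, for $\beta=1$. Refine along the boundary, and let $u$ read the path below $H$ as a binary expansion.
- *All axis-parallel trees* with $k$ leaves, for $\beta\le1$. Approximate $b$ by a step function on a grid, and take $u=2x_d-1$.
- *ReLU networks* with $k$ nonzero weights and depth at most $3+\log^2k$, for any $\beta$. By [22, Th. 5], a network $\tilde b$ with $O(k\log k)$ weights and depth $O(\log k)$ approximates $b$ uniformly within $Ck^{-1/r}$. Take $u=2x_d-1$ and threshold the maximum of $\tilde b(x')-x_d$ and a sum of hat functions of $x_d$. The first property follows from the VC bound $O(k\cdot\text{depth}\cdot\log k)$ of [23] and the fact that there are $k^{O(k)}$ architectures.

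For a flexible hierarchy, rule (5) attains $n^{-1/\gamma_*}$ up to logarithms whenever $f^*=f_b$ and (N) holds. To see this, rescale sizes by a power of $\log n$ and truncate the hierarchy at $n$. The upper bound of Theorem 1 uses (A) only for $k\le n$.

*Theorem 3:* Let the hierarchy be flexible and let $0<\theta<1$. There is a distribution, not depending on $n$, with $X$ uniform, $f^*=f_b$ for some $b\in\Sigma$, and property (N), for which the following holds. With probability tending to one, for all $k\le n/\log^Cn$, every minimizer $\hat f_k$ of $\rho$ over $\mathcal F_k$ satisfies

$$\mathcal E(\hat f_k)\ \gtrsim\ k^{-1/r}+(k/n)^{1/(2-\theta)}\ \ge\ n^{-1/\gamma}.$$

*Proof:* Put $\kappa=1/\theta$ and $\omega=1/(2-\theta)=\kappa/(2\kappa-1)$. Let $\eta=f_b$ off $H$, and $\eta=(1-u^{\kappa-1})/2$ on $H$. Mislabeling a subset of $H$ of measure $t$ costs at least $(2t)^\kappa/(2\kappa)$, which gives (N).

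*Step 1: Small classifiers miss the boundary.* Let $\psi$ be a nonzero smooth bump supported in $(0,1)^{d-1}$. With independent random signs $\sigma_{ji}$, put

$$b(x')=\frac14+c\sum_{j\ge1}j^{-2}2^{-j\beta}\sum_{i\in\{0,\dots,2^j-1\}^{d-1}}\sigma_{ji}\,\psi(2^jx'-i).$$

For small $c$ we have $b\in\Sigma$. Measure distances by disagreement off $H$. The excess risk of a classifier is at least its distance to $f_b$.

Fix $j$, condition on the signs at all other levels, and let $N=2^{j(d-1)}$. Changing $l$ signs at level $j$ moves $f_b$ by exactly $a_jl/N$, where $a_j$ is a constant multiple of $j^{-2}2^{-j\beta}$. The sign vectors that put $f_b$ in a given ball of radius $a_j/8$ differ pairwise in at most $N/4$ places. They therefore have total probability at most $e^{-N/8}$.

A class of VC dimension $v$ is covered by $(C/a)^{Cv}$ balls of radius $a$ [24]. For $k_j=\lfloor N/j^C\rfloor$, with $C$ and $j$ large, $\mathcal F_{k_j}$ is thus covered by $e^{N/16}$ balls of radius $a_j/16$. So $f_b$ lies within $a_j/16$ of this class with probability at most $e^{-N/16}$. By the Borel–Cantelli lemma, we can fix $b$ for which this happens for only finitely many $j$. Then $\mathcal E(f)\gtrsim k^{-1/r}$ for all $f\in\mathcal F_k$ and $k\le n$.

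The two terms in the theorem are equal at $k_*=n^{r/\gamma}$. The claim is therefore proved for $k\le k_*\log^{C'}n$, for any fixed $C'$.

*Step 2: Larger classifiers gain by fitting noise.* Let $\ell$ be a power of two in $[k_*,n/\log n]$. Let $p$ be the largest power of $1/2$ with $p^{2\kappa-1}\le\ell/n$. Divide $\{u\le p\}$ into $\ell$ cells by equal intervals of $u$. Each cell has expected count $q=np/(2\ell)$. This is of order $p^{2-2\kappa}$ and tends to infinity, so the intervals have length at least $1/n$.

Let $w_i$ be the number of ones minus the number of zeros in cell $i$. Its mean is at least $-qp^{\kappa-1}\ge-\sqrt q$, and its variance lies between $q/2$ and $q$. The Berry–Esseen theorem gives $\mathbb E\max\{w_i,0\}\ge c\sqrt q$.

The sum $\sum_i\max\{w_i,0\}$ has variance at most $C\ell q$ by the Efron–Stein inequality, since resampling one example changes it only if the old or new example falls in $\{u\le p\}$. Hence, except with probability $C/\ell$, majority voting in the cells lowers the training error by at least

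$$c\ell\sqrt q/n\ge c(\ell/n)^\omega.$$

By Markov's inequality, $\Delta_n(g_{b,\ell},f_b)\le\ell^{-1/r}\log^2n$ except with probability $C/\log^2n$. With probability tending to one, both statements hold for all $O(\log n)$ values of $\ell$.

Now let $k\ge k_*\log^{C'}n$. By flexibility, there is an $\ell$ with $k\lesssim\ell\le k$ such that $\mathcal F_k$ contains the classifier that combines $g_{b,\ell}$ with these majority votes. If $C'$ is large, the gain from the votes is at least twice the loss from $g_{b,\ell}$. Therefore

$$\rho(f^*)-\rho(\hat f_k)\gtrsim(k/n)^\omega.\tag{10}$$

*Step 3: The gain forces a true error.* Apply Lemma 1 to the hierarchy truncated at $n$, for which $\delta\lesssim1/n$. On the event $Z\le\log n$, optimizing $\mu$ in (1) gives

$$\rho(f^*)-\rho(\hat f_k)\lesssim\sqrt{\Delta(\hat f_k,f^*)\,k/n}+k/n.$$

Since $\omega<1$, the last term is negligible compared with (10) when $k\le n/\log^Cn$ and $C$ is large. Hence

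$$\Delta(\hat f_k,f^*)\gtrsim(k/n)^{2\omega-1}=(k/n)^{\theta\omega}.$$

Condition (N) now gives $\mathcal E(\hat f_k)\gtrsim(k/n)^\omega$. ∎

For Lipschitz boundaries, $\gamma=d+1-\theta$ and $\gamma_*=d$. Taking $\theta$ small shows that the gap between the exponents of [8] and [9] is real in this range of sizes, even for globally optimal trees with unrestricted thresholds. For networks, $1/\gamma$ is exactly the exponent of [10]. Thus, when networks are indexed by size, replacing the hinge loss by the 0–1 loss does not improve it.

## VI. Conclusion

We have found the best rate that any data-independent penalty, and more generally any rule based on training errors, can attain under conditions (A) and (N). The additive penalty attains it, which gives the CART family a statistical justification in addition to its computational one. This rate is nevertheless polynomially slower than the minimax rate unless the noise is bounded. What training errors omit is the number of examples on which two classifiers disagree, and supplying that information closes the gap.

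Theorem 2 does not apply to rules that use node counts, such as pessimistic pruning, or to surrogate losses that reveal those counts. It would be useful to know which of these rules are minimax. Theorem 3 leaves open the sizes near interpolation, where a tree can fit noise with arbitrarily small cells and the outcome depends on how ties are broken.

## References

[1] L. Breiman, J. Friedman, R. Olshen, and C. Stone, *Classification and Regression Trees*. Belmont, CA: Wadsworth, 1984.

[2] V. Vapnik, *Statistical Learning Theory*. New York: Wiley, 1998.

[3] E. Mammen and A. Tsybakov, "Smooth discrimination analysis," *Ann. Statist.*, vol. 27, pp. 1808–1829, 1999.

[4] A. Tsybakov, "Optimal aggregation of classifiers in statistical learning," *Ann. Statist.*, vol. 32, pp. 135–166, 2004.

[5] Y. Mansour and D. McAllester, "Generalization bounds for decision trees," in *Proc. COLT*, 2000, pp. 69–74.

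[6] A. Nobel, "Analysis of a complexity based pruning scheme for classification trees," *IEEE Trans. Inform. Theory*, vol. 48, pp. 2362–2368, 2002.

[7] C. Scott, "Tree pruning with subadditive penalties," *IEEE Trans. Signal Process.*, vol. 53, pp. 4518–4525, 2005.

[8] C. Scott and R. Nowak, "Dyadic classification trees via structural risk minimization," in *Advances in Neural Information Processing Systems*, vol. 15, 2003.

[9] C. Scott and R. Nowak, "Minimax-optimal classification with dyadic decision trees," *IEEE Trans. Inform. Theory*, vol. 52, pp. 1335–1353, 2006.

[10] Y. Kim, I. Ohn, and D. Kim, "Fast convergence rates of deep neural networks for classification," *Neural Networks*, vol. 138, pp. 179–197, 2021; arXiv:1812.03599.

[11] T. Hu, R. Liu, Z. Shang, and G. Cheng, "Minimax optimal deep neural network classifiers under smooth decision boundary," arXiv:2207.01602, 2022.

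[12] A. Tsybakov and S. van de Geer, "Square root penalty: Adaptation to the margin in classification and in edge estimation," *Ann. Statist.*, vol. 33, pp. 1203–1224, 2005.

[13] Z. Xu, S. Ghosh, and Y. S. Tan, "On the statistical optimality of optimal decision trees," arXiv:2603.05340, 2026.

[14] M. Kearns, Y. Mansour, A. Ng, and D. Ron, "An experimental and theoretical comparison of model selection methods," *Machine Learn.*, vol. 27, pp. 7–50, 1997.

[15] G. Lecué, "Suboptimality of penalized empirical risk minimization in classification," in *Proc. COLT*, 2007.

[16] S. Hanneke, K. G. Larsen, and N. Zhivotovskiy, "Revisiting agnostic PAC learning," in *Proc. FOCS*, 2024.

[17] J. Asilis, S. Devic, S. Dughmi, V. Sharan, and S.-H. Teng, "Regularization and optimal multiclass learning," in *Proc. COLT*, 2024.

[18] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Statist.*, vol. 9, pp. 323–375, 2005.

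[19] J.-Y. Audibert and O. Bousquet, "Combining PAC-Bayesian and generic chaining bounds," *J. Machine Learn. Res.*, vol. 8, pp. 863–889, 2007.

[20] A. Tsybakov, *Introduction to Nonparametric Estimation*. New York: Springer, 2009.

[21] G. Lugosi and M. Wegkamp, "Complexity regularization via localized random penalties," *Ann. Statist.*, vol. 32, pp. 1679–1697, 2004.

[22] J. Schmidt-Hieber, "Nonparametric regression using deep neural networks with ReLU activation function," *Ann. Statist.*, vol. 48, pp. 1875–1897, 2020.

[23] P. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Machine Learn. Res.*, vol. 20, no. 63, 2019.

[24] D. Haussler, "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension," *J. Combin. Theory Ser. A*, vol. 69, pp. 217–232, 1995.
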